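# Finding the M most probable configurations of a subset of variables when near-ties are few

Claude

*Autonomous unpublished manuscript*

The $M$ most probable configurations of all the variables in a junction tree can be found efficiently (Nilsson, 1998). For the marginal distribution of a subset the problem is NP-hard, even when $M=1$. This paper shows that it becomes tractable when few configurations are nearly as probable as the $M$th, and determines what 'nearly' must mean. Let every clique have at most three neighbours, and let $q$ be the largest number of joint states of the summed-out variables in a separator. Suppose we are given a bound $W$ on the number of configurations that are at least $1/\gamma$ times as probable as the $M$th. If $\gamma=\max(2,c\sqrt q)$ for any fixed $c>0$, we find the $M$ best exactly, in time polynomial in the input size and $W$. Under the randomized exponential time hypothesis, this is impossible for every $\gamma=o(\sqrt q)$, even on a chain with $M=W=1$.

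*Keywords:* Bayesian network, junction tree, marginal MAP, partial abduction, propagation, stability, tensor train, volumetric spanner

## 1. Introduction

The user of a probabilistic expert system usually wants an explanation in terms of selected variables, such as diseases or faults, with the others summed out. This is known as partial abduction, or as the marginal MAP problem.

When nothing is summed out, the problem is well understood. Dawid (1992) found the best configuration by one propagation in a junction tree. Seroussi and Golmard (1994) found the $M$ best by keeping $M$ candidates for each separator state. Nilsson (1998) showed that a single propagation is enough for all $M$. He also treated subsets of the variables, by first building a junction tree for their marginal. That tree can be exponentially larger than the original one.

Some such obstacle is unavoidable. The marginal problem is NP-hard for hidden Markov models (Lyngsø and Pedersen, 2002). On polytrees it is NP-hard even to approximate within $2^{\mathrm{size}^{\epsilon}}$, for any $\epsilon<1$ (Park and Darwiche, 2004).

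Two positive results are closest to ours. De Campos (2011) propagated sets of undominated vectors and obtained a fully polynomial approximation scheme when the treewidth and the numbers of states are bounded; see also Mauá and de Campos (2012). The exponent of its running time grows with the number of separator states. De la Higuera and Oncina (2013) found the most probable string of a probabilistic automaton in time polynomial in the reciprocal of its probability. With many variables, that probability can be exponentially small even when the string is far ahead of its rivals.

Here we measure difficulty by the number of rivals. We work with junction trees of degree at most three. Let $N$ be the total size of the clique tables, and $q$ the largest number of joint states of the summed-out variables in a separator. We are given a bound $W$ on the number of configurations whose marginal probability is at least $1/\gamma$ times that of the $M$th, where $\gamma>1$. The lower bounds in the following summary assume the randomized exponential time hypothesis.

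- If $\gamma=\Omega(\sqrt q)$, the $M$ best configurations can be found exactly in $Nq^{O(1)}W^3$ operations. On a chain, a randomized version is nearly linear in $W$.
- If $\gamma=o(\sqrt q)$, no polynomial algorithm exists, even for $M=W=1$. Thus the threshold is located without any logarithmic slack.
- For $5\le\gamma\le\sqrt q$, the cost is at most $NW^3\exp O((q/\gamma^2)\log\gamma)$. An exponent of order $q/\gamma^2$ is necessary when $\gamma$ is constant or a fixed power of $q$ below $1/2$.
- Suppose the best configuration remains best under all changes of the single-variable likelihoods by a fixed factor $\lambda>1$. Then it can be found in time $N^{O(\log N)}$, and not in time $N^{o(\log N)}$.

To our knowledge, no guarantee of this kind was previously known for marginal MAP. Lindgren *et al.* (2017) use an assumption of similar spirit for ordinary MAP, counting fractional vertices of a linear relaxation. Our assumption is a real restriction: a long chain with weak local preferences can have exponentially many near-ties.

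The algorithm combines three known geometric ideas. These are volumetric spanners (Hazan and Karnin, 2016; Bhaskara *et al.*, 2023), lifting to tensor powers (Barvinok, 2014), and peeling a point set in layers (Agarwal *et al.*, 2008). Using such approximations at every clique would ordinarily multiply their errors. Our use of them pays the factor $\gamma$ only once, and pays it in the hypothesis, so that the answer is exact.

Section 2 fixes notation. Section 3 shows how to prune a family of vectors, and Section 4 gives the algorithm. Section 5 establishes the threshold, and Section 6 treats related problems.

## 2. Basic structure

Let $X_u$, $u\in U$, be finitely many variables, each with a finite set $\mathcal H_u$ of at least two states. For $B\subseteq U$ write $\mathcal H_B=\prod_{u\in B}\mathcal H_u$, and let $x_B$ denote the restriction of a configuration $x$ to $B$.

### 2.1. *Junction tree representation*

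A junction tree $\mathcal T$ has subsets $C\subseteq U$, called cliques, as its vertices. The cliques containing any given variable form a nonempty subtree. The intersection of two adjacent cliques is a separator. We are given

$$f(x)=\prod_C\phi_C(x_C),\qquad N=\sum_C|\mathcal H_C|.$$

Separator potentials and evidence are absorbed into the $\phi_C$, and $f$ need not be normalized. Potentials are non-negative unless we say otherwise.

We assume throughout that each clique has at most three neighbours. This can be arranged, with a polynomial increase in $N$, by replacing a clique with a path of copies of itself. The new separators are then whole cliques, and the parameter $q$ below refers to the tree after this change.

Fix a set $A\subseteq U$ of $n$ variables of interest, and call the others *hidden*. Put

$$f_A(y)=\sum_{x:\,x_A=y}f(x),\qquad q=\max\Big(2,\ \max_S|\mathcal H_{S\setminus A}|\Big),$$

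where $S$ ranges over the separators. For the outputs of a hidden Markov model, $\mathcal T$ is a path and $q$ is the number of hidden states.

### 2.2. *Near-ties*

List $\mathcal H_A$ as $y^1,y^2,\ldots$ in non-increasing order of $f_A$, breaking ties arbitrarily. For $\gamma>1$ define

$$W_\gamma(M)=\big|\{y: f_A(y)\ge f_A(y^M)/\gamma\}\big|.$$

In the *$\gamma$-problem* we are given the junction tree, the set $A$, the number $M$ and an integer $W\ge W_\gamma(M)$. We must find $y^1,\ldots,y^M$ and their values. The factor $\gamma$ may be a function of $q$. Polynomial time means polynomial in the input length and in $W$. We call $y^1$ *$\gamma$-isolated* if $W_\gamma(1)=1$.

Costs are counted in arithmetic operations and comparisons. Randomized algorithms must succeed with probability at least $2/3$ unless another value is stated.

### 2.3. *Passing flows in $\mathcal T$*

Root $\mathcal T$ at a leaf. Each clique then has at most $b$ children, where $b=1$ for a path and $b=2$ otherwise.

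For a clique $C$, let $S$ be the separator towards its parent, with $S=\emptyset$ at the root. Let $U_C$ be the union of the cliques in the subtree rooted at $C$, and put $A_C=A\cap U_C$. A partial configuration $a\in\mathcal H_{A_C}$ has a *flow* $v_C(a)$. This is the vector indexed by $z\in\mathcal H_{S\setminus A}$ with entries

$$v_C(a)(z)=\sum_{\substack{x\in\mathcal H_{U_C}\\ x_{A_C}=a,\ x_{S\setminus A}=z}}\ \prod_{C'\text{ in the subtree}}\phi_{C'}(x_{C'}).$$

We pad flows with zeros so that they lie in $\mathbb R^q$. At the root, the only entry before padding is $f_A(a)$.

The junction tree property gives two identities. First, if $C$ has children $C_i$ with separators $S_i$, then

$$v_C(a)(z)=\sum_{\substack{x\in\mathcal H_C\\ x_{C\cap A}=a_{C\cap A},\ x_{S\setminus A}=z}}\phi_C(x)\prod_i v_{C_i}(a_{A_{C_i}})(x_{S_i\setminus A}).\tag{1}$$

Second, for each $y\in\mathcal H_A$ there is a vector $\beta$ such that

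$$f_A(a,y_{A\setminus A_C})=v_C(a)\cdot\beta\quad\text{for all }a\text{ with }a_{S\cap A}=y_{S\cap A}.\tag{2}$$

To obtain $\beta(z)$, multiply the potentials outside the subtree, insert $y$ and $z$, and sum over the hidden variables outside $U_C$. The result does not depend on $a$, because those cliques meet $U_C$ only in $S$.

## 3. Pruning a family of vectors

At the clique $C$ we must discard partial configurations without knowing $\beta$. The following notion says when this is safe. Families of vectors are indexed, so equal vectors may occur as different members.

A member $v$ of a family $V$ is *$(W,\gamma)$-redundant* if, for every vector $\beta$, at least $W$ other members $u$ satisfy

$$|u\cdot\beta|\ge|v\cdot\beta|/\gamma.$$

These witnesses may depend on $\beta$, and they may themselves be discarded. A member that is redundant in a subfamily is also redundant in $V$.

### 3.1. *Spanners*

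For a family $B$ in $\mathbb R^D$, define the ellipsoid

$$E(B)=\Big\{v:\ (v\cdot\beta)^2\le\sum_{u\in B}(u\cdot\beta)^2\ \text{ for all }\beta\Big\}.$$

Membership means that $\sum_{u\in B}uu^{\mathsf T}-vv^{\mathsf T}$ is positive semidefinite, which can be tested by elimination. A *spanner* of $V$ is a nonempty subfamily $B$ with $|B|\le4D$ and $V\subseteq E(B)$. The next lemma is the known exchange argument (see Bhaskara *et al.*, 2023), included for completeness.

**Lemma 1.** A spanner of a family of $m\ge1$ vectors in $\mathbb R^D$ can be found in $mD^{O(1)}$ operations.

*Proof.* Let $r$ be the dimension of the span. If $r=0$, any one member will do. Otherwise choose $u_1,\ldots,u_r$ in turn, each as far as possible from the span of its predecessors. Use their unnormalized Gram–Schmidt vectors as a coordinate basis. By the greedy choice, every member has all coordinates in $[-1,1]$. The coordinates of $u_1,\ldots,u_r$ form a triangular matrix with unit diagonal.

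Start from $B=\{u_1,\ldots,u_r\}$, and let $G=\sum_{u\in B}uu^{\mathsf T}$ in these coordinates. Initially $\det G=1$.

While some member has $v^{\mathsf T}G^{-1}v>1$, add it to $B$. It cannot already belong to $B$, and adding it multiplies $\det G$ by $1+v^{\mathsf T}G^{-1}v>2$. Suppose that $B$ now has $4r+1$ members. For the updated $G$, the numbers $u^{\mathsf T}G^{-1}u$, $u\in B$, sum to $r$, so one of them is below $1/4$. Delete that member, which multiplies $\det G$ by more than $3/4$.

Each iteration therefore multiplies $\det G$ by more than $3/2$. After each iteration, $\det G\le(\operatorname{tr}G/r)^r\le(4r)^r$. Hence there are $O(r\log 4r)$ iterations. At termination, the Cauchy–Schwarz inequality gives, for each member $v$ and each linear functional $\beta$ on the span,

$$(v\cdot\beta)^2\le(v^{\mathsf T}G^{-1}v)(\beta^{\mathsf T}G\beta)\le\sum_{u\in B}(u\cdot\beta)^2.\qquad\square$$

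Now fix an integer $k\ge1$. For $v\in\mathbb R^q$, let the *lift* $v^{[k]}$ be the vector of all monomials of degree $k$ in the entries of $v$. From here on,

$$D=\binom{q+k-1}{k},\qquad\gamma_k=(4D)^{1/(2k)}.$$

Thus $v^{[k]}\in\mathbb R^D$ and $D\ge\max(q,k)$. We have $\gamma_1=2\sqrt q$, and $\gamma_k\to1$ as $k\to\infty$ with $q$ fixed. The usual bound on binomial coefficients gives

$$D\le\big(e(1+q/k)\big)^k,\qquad\gamma_k^2\le4e(1+q/k).\tag{3}$$

**Lemma 2.** Let $B$ be a nonempty family of at most $4D$ vectors in $\mathbb R^q$, and suppose $v^{[k]}\in E(B^{[k]})$. Then for every $\beta$, some $u\in B$ satisfies $|u\cdot\beta|\ge|v\cdot\beta|/\gamma_k$.

*Proof.* The quantity $(v\cdot\beta)^k$ is a linear function of $v^{[k]}$. Therefore

$$(v\cdot\beta)^{2k}\le\sum_{u\in B}(u\cdot\beta)^{2k}\le4D\max_{u\in B}(u\cdot\beta)^{2k}.\qquad\square$$

### 3.2. *Removing redundant vectors*

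**Theorem 1.** Let $V$ be a family of $m\ge1$ vectors in $\mathbb R^q$. By discarding only $(W,\gamma_k)$-redundant members, we can reduce it

(a) to at most $4DW$ members, deterministically, in $mWD^{O(1)}$ operations;

(b) to at most $200DW\ell$ members, with failure probability at most $\eta$, in $m(D\ell)^{O(1)}$ operations. Here $0<\eta<1$ and $\ell=\lceil\log_2(2m/\eta)\rceil$.

*Proof.* We work with the lifted vectors.

(a) Extract a spanner, then a spanner of what remains, and so on. Stop when $W$ spanners have been extracted or the family is exhausted, and keep their union. A discarded member lies in the ellipsoids of $W$ disjoint spanners, and belongs to none of these spanners. For each $\beta$, Lemma 2 supplies one witness from each.

(b) Put $s=100D\ell$. While the current family $V'$ has more than $2Ws$ members, perform the following round.

1. Draw $2W$ disjoint groups of size $s$ uniformly from $V'$, and compute a spanner of each.
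2. Test each member of $V'$ against $100\ell$ of the resulting ellipsoids, chosen independently and uniformly.
3. Discard the members that pass at least $2/3$ of their tests. Report failure if fewer than half are discarded.

There are at most $(m+1)^{4D}$ subfamilies $B$ of size at most $4D$. If $E(B)$ contains less than $9/10$ of $V'$, a given group lies inside it with probability at most $0.9^s$. So, except with probability $m(m+1)^{4D}0.9^s$, each of the $2W$ ellipsoids contains at least $9/10$ of $V'$. By Markov's inequality, at least half the members then lie in at least $4/5$ of the ellipsoids.

By Hoeffding's inequality, except with probability $me^{-100\ell/30}$, all these members are discarded, and every member lying in at most half the ellipsoids is kept. In that case the round halves $V'$. Each discarded member lies in at least $W+1$ ellipsoids and belongs to at most one group, so it is redundant by Lemma 2.

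There are at most $\ell$ rounds, each costing $m(D\ell)^{O(1)}$. Since $m+1\le2^\ell$, the total failure probability is at most $\ell(2^{-10\ell}+2^{-3\ell})\le\eta$. □

**Example 1.** A natural alternative is to keep the $W$ largest vectors in each coordinate, as one does for max-flows. Let $V$ consist of $W$ copies of each of $2e_1,\ldots,2e_q$, together with $\mathbf 1=(1,\ldots,1)$. That rule discards $\mathbf 1$, although for $\beta=\mathbf 1$ it beats every other member by the factor $q/2$. So the rule cannot guarantee a factor of order $\sqrt q$. Theorem 1(a), with $k=1$, keeps $\mathbf 1$ whenever $q>16$. □

## 4. The M most probable configurations

### 4.1. *The algorithm*

The algorithm has parameters $k$ and $W$. It visits the cliques from the leaves to the root, and builds at each clique $C$ a list $L_C\subseteq\mathcal H_{A_C}$.

**Step 1. Candidate-phase.** For each configuration of $C\cap A$, choose in all possible ways one member of each child's list that agrees with it on their common variables. The junction tree property ensures that these choices combine into a configuration $a$ of $A_C$.

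**Step 2. Flow-phase.** Compute $v_C(a)$ for each candidate from (1).

**Step 3. Pruning-phase.** Divide the candidates into classes according to $a_{S\cap A}$. Apply Theorem 1 to the flows in each class, and let $L_C$ consist of the survivors. The deterministic version uses part (a). The randomized version uses part (b) with $\eta=1/(3N)$.

After the root has been processed, its list $L$ is sorted by value and returned. Partial configurations are stored as pointers into the children's lists, and are written out only at the end.

### 4.2. *What the list contains*

The guarantee in the first part of the next theorem requires no assumption about near-ties.

**Theorem 2.** Let the potentials be real, of either sign. The algorithm returns a list $L$, with the exact value of $f_A$ at each member, such that for every $y\notin L$ at least $W$ configurations $y'\ne y$ satisfy

$$|f_A(y')|\ge|f_A(y)|/\gamma_k.$$

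In particular, for non-negative potentials it solves the $\gamma$-problem whenever $\gamma\ge\gamma_k$.

The deterministic version uses $ND^{O(1)}W^{b+1}$ operations. The randomized version uses $ND^{O(1)}W^b(\log NW)^{O(1)}$ operations and succeeds with probability at least $2/3$.

*Proof.* The values are exact, because (1) is always evaluated with exact flows. There are at most $N$ classes in all, so in the randomized version every pruning succeeds with joint probability at least $2/3$. Assume that this happens.

Let $y\notin L$. Among the cliques with $y_{A_C}\notin L_C$, choose one farthest from the root. The restrictions of $y$ to its children survived. Hence $y_{A_C}$ was a candidate at $C$, and its flow was redundant in its class.

Take the vector $\beta$ of (2). There are $W$ other candidates $a$ in the same class with

$$|v_C(a)\cdot\beta|\ge|v_C(y_{A_C})\cdot\beta|/\gamma_k.$$

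By (2), the $W$ distinct configurations $(a,y_{A\setminus A_C})$ have the required values. Their fate in later prunings is irrelevant, which is why the factor $\gamma_k$ occurs only once.

Now let the potentials be non-negative, with $\gamma\ge\gamma_k$ and $W\ge W_\gamma(M)$. Suppose some $y$ with $f_A(y)\ge f_A(y^M)$ were missing from $L$. Together with its witnesses, it would give $W+1$ configurations of value at least $f_A(y^M)/\gamma$, a contradiction. So the first $M$ members of $L$ solve the problem.

For the cost, suppose that at most $\Lambda$ members survive in any class. Then $C$ has at most $|\mathcal H_{C\cap A}|\Lambda^b$ candidates. Each flow costs $O(|\mathcal H_{C\setminus A}|+q)$ operations, and each lift costs $D^{O(1)}$. Hence the work outside pruning, apart from the final sort, is $N\Lambda^bD^{O(1)}$. At most $N\Lambda^b$ vectors are submitted to Theorem 1 altogether.

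In the deterministic version, $\Lambda=4DW$. In the randomized version take $\Lambda=c_1DW\log_2(2NDW)$. A class has at most $N\Lambda^2$ candidates, and for a sufficiently large absolute constant $c_1$,

$$200DW\lceil\log_2(6N^2\Lambda^2)\rceil\le\Lambda.$$

So this $\Lambda$ is valid by induction from the leaves. The costs in Theorem 1 now give the stated bounds, which also cover the final sort. □

For rational potentials, every flow has bit length polynomial in the input length. Lifting multiplies this length by at most $k$. Pruning performs only linear algebra on the lifted vectors and does not alter the flows. The bit complexity is therefore polynomial in the input length, $D$ and $W$.

## 5. Complexity analysis

The *randomized exponential time hypothesis* (rETH) asserts that, for some $\delta_0>0$, no randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{\delta_0v})$. By the sparsification lemma (Impagliazzo *et al.*, 2001), it implies the same assertion, with another positive constant, when $v$ is replaced by the number of variables plus clauses.

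### 5.1. *A family of hard networks*

A *system* is an affine map $\sigma:\mathbb F_3^n\to\mathbb F_3^{3n}$. A *solution* is a vector $y\in\{0,1\}^n$ with $\sigma(y)=0$. The next lemma combines the standard reduction to one-in-three satisfiability with the isolation method of Valiant and Vazirani (1986).

**Lemma 3.** Deciding whether a system has a solution is NP-hard. Consider also the task of finding, with probability at least $1/2$, the solution of a system that has exactly one. Under rETH there is $\delta>0$ such that this cannot be done in time $O(2^{\delta n})$. If $\mathrm{NP}\ne\mathrm{RP}$, it cannot be done in polynomial time.

*Proof.* For each clause $l_1\vee l_2\vee l_3$ of a 3-SAT formula, introduce four new bits and the equations

$$(1-l_1)+w_1+w_2=1,\qquad l_2+w_2+w_3=1,\qquad(1-l_3)+w_3+w_4=1$$

over $\mathbb F_3$. Each equation says that exactly one of its three terms is 1. If all the literals are false, the outer equations force $w_2=w_3=0$ and the middle one fails. Otherwise take $(w_2,w_3)=(0,0)$ if $l_2=1$, take $(1,0)$ if $l_2=0$ and $l_1=1$, and take $(0,1)$ in the remaining case. In each case $w_1$ and $w_4$ can be chosen to satisfy the outer equations.

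The number $n$ of bits is linear in the number of variables plus clauses, and there are at most $n$ equations. Padding with trivial equations proves the first claim.

Suppose there are $T\ge1$ solutions. For some $j\le n+1$, the number $\mu=T3^{-j}$ lies in $(1/6,1/2]$. Append $j$ independent, uniformly random affine equations. The events that different solutions survive are pairwise independent. So exactly one survives with probability at least $\mu-\mu^2>1/8$, and there are still at most $3n$ equations.

Given an algorithm for the unique-solution task, run it with a time limit for every $j$, repeat a constant number of times, and check each answer. This decides the formula with one-sided error and polynomial overhead, which proves the other two claims. □

We now turn a system into a Bayesian network. As in Park and Darwiche (2004), a hidden variable selects a test. Here the tests are coordinates of an error-correcting code, a device also used to create gaps by Karthik *et al.* (2019).

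Write $\sigma(y)=\sigma_0+\sum_iy_i\sigma_i$. Let $F$ be a vector space over $\mathbb F_3$ with $R$ elements, and let $h_1,\ldots,h_K:\mathbb F_3^{3n}\to F$ be linear maps. Let $Y_1,\ldots,Y_n$ be independent fair bits, and let $J$ be independent of them and uniform on $\{1,\ldots,K\}$. Define hidden variables

$$Z_i=\Big(J,\ h_J\Big(\sigma_0+\sum_{i'\le i}Y_{i'}\sigma_{i'}\Big)\Big),\qquad i=0,\ldots,n.$$

For $i\ge1$, $Z_i$ is a function of $Z_{i-1}$ and $Y_i$. Enter the evidence that the second component of $Z_n$ is zero, and let $A$ index the $Y_i$. The cliques $\{Z_{i-1},Y_i,Z_i\}$ form a path, with

$$q=KR,\qquad N=2nq^2,\qquad f_A(y)=2^{-n}\,\frac{|\{j:h_j(\sigma(y))=0\}|}{K}.\tag{4}$$

Every solution has the value $2^{-n}$.

Our main choice of maps is the Reed–Solomon code. Take integers $t$ and $\nu$ with $t\nu\ge3n$, and let $F$ be the field with $R=3^\nu$ elements. Embed $\mathbb F_3^{3n}$ linearly in the space of polynomials over $F$ of degree less than $t$. Let the $h_j$ be the evaluations at the $K=R$ points of $F$. A nonzero polynomial of this kind has fewer than $t$ roots, so

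$$q=R^2,\qquad f_A(y)<\frac{t}{\sqrt q}\,2^{-n}\quad\text{for every non-solution }y.\tag{5}$$

### 5.2. *The square-root threshold*

**Theorem 3.** Let $\gamma(q)>1$ for all $q\ge2$.

(a) Suppose $\gamma(q)\ge c\sqrt q$ for some $c>0$ and all large $q$. Then the $\gamma$-problem can be solved in deterministic polynomial time, using $Nq^{O(1)}W^3$ operations. On a path, a randomized algorithm uses $Nq^{O(1)}W(\log NW)^{O(1)}$ operations. The exponent of $q$ depends on the function $\gamma$.

(b) Suppose $\gamma(q)=o(\sqrt q)$. Under rETH, the $\gamma$-problem has no randomized polynomial-time algorithm. This holds even when $M=W=1$, the tree is a path, and the variables in $A$ are binary.

(c) For $\gamma(q)=q^{1/2-\epsilon}$ with fixed $0<\epsilon<1/2$, the conclusion of (b) follows from $\mathrm{NP}\ne\mathrm{RP}$.

*Proof.* (a) By (3), $\gamma_k\le c\sqrt q$ whenever $k$ and $q$ are both at least $32/c^2$. This gives $\gamma_k\le\gamma(q)$ for all $q$ outside a finite set that does not depend on $k$. For each $q$ in that set, $\gamma_k\to1<\gamma(q)$. Hence one constant $k$ works for all $q$. Apply Theorem 2, noting that $D\le q^k$.

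(b) Suppose an algorithm runs in time polynomial in the input length. On the networks (4) its time is then $O(N^{c_2})$ for some constant $c_2$. Fix an integer $t$. Given a system with a unique solution, build the network (5) with $\nu=\lceil3n/t\rceil$.

For all large $n$ we have $\gamma(q)\le\sqrt q/t$, so the solution is $\gamma$-isolated and the algorithm finds it. On the other hand,

$$N=2n\,3^{4\nu}\le162\,n\,3^{12n/t}.$$

Building the network and running the algorithm thus take time $2^{O(n/t)}n^{O(1)}$, with constants in the exponents that do not depend on $t$. A sufficiently large $t$ contradicts Lemma 3.

(c) Take $t=3n$, and let $R$ be the least power of 3 with $R^{2\epsilon}\ge3n$. Then $N$ is polynomial in $n$, and $q^{1/2-\epsilon}\le\sqrt q/t$. Apply (5) and Lemma 3. □

### 5.3. *Below the threshold*

**Theorem 4.** (a) For $5\le\gamma\le\sqrt q$, the $\gamma$-problem can be solved deterministically in

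$$NW^3\exp O\Big(\frac q{\gamma^2}\log\gamma\Big)$$

operations.

(b) Under rETH there is $\delta'>0$ with the following property. Let $\gamma(q)=gq^\alpha$, for rational constants $g\ge5$ and $0\le\alpha<1/2$. Then no randomized algorithm finds a $\gamma$-isolated configuration in time $2^{\delta'q/\gamma^2}N^{O(1)}$, even on a path with binary variables in $A$.

*Proof.* (a) Put $k=\lceil25q/\gamma^2\rceil$, so that $k\le26q/\gamma^2$ and $1+q/k\le2\gamma^2/25$. By (3), $\gamma_k\le\gamma$ and $D\le\gamma^{2k}$. Apply Theorem 2.

(b) Given a system with a unique solution, let $q$ be the least integer with $q/\gamma(q)^2\ge90n$. Then $q$ is polynomial in $n$, and $q/\gamma^2\le180n$.

Let $R$ be the power of 3 in $[6\gamma,18\gamma)$, and put $K=\lceil\gamma(n+3)\rceil$. Then $KR\le90\gamma^2n\le q$. Build the network (4) from independent, uniformly random linear maps $h_j$. Add unused hidden states until there are exactly $q$.

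For a non-solution $y$, the number of $j$ with $h_j(\sigma(y))=0$ is binomial with parameters $K$ and $1/R$. With $r=\lceil K/\gamma\rceil$, the probability that it reaches $K/\gamma$ is at most

$$\binom Kr R^{-r}\le\Big(\frac{e\gamma}R\Big)^r\le2^{-(n+3)}.$$

So the solution is $\gamma$-isolated with probability at least $7/8$. The supposed algorithm, run with a time limit, finds it with probability at least $7/12$ in time $2^{180\delta'n}n^{O(1)}$. For $\delta'<\delta/180$ this contradicts Lemma 3. □

The exponents in Theorem 4 differ by a factor $\log\gamma$, which we have not removed. The same factor separates the classical bounds on the size of superimposed codes (D'yachkov and Rykov, 1982). Indeed, the supports of the flows in (5) are words of the superimposed code of Kautz and Singleton (1964).

### 5.4. *The role of W*

On a path, the nearly linear dependence on $W$ in Theorem 3(a) is conditionally optimal. In the reduction of Park and Darwiche (2004), the hidden state records a random clause of a CNF formula and whether it has been satisfied so far. Then $f_A(y)$ is proportional to the number of clauses that $y$ satisfies, and $W=2^n$ is valid for every $\gamma$. Time $N^{O(1)}W^{1-\epsilon}$ would decide CNF satisfiability in $2^{(1-\epsilon)n}$ steps up to a polynomial factor, contrary to the randomized strong exponential time hypothesis.

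If no bound $W$ is known, take $\gamma=2\sqrt q$ and run the deterministic algorithm with $W=1,2,4,\ldots$. After time polynomial in the input length and $W_\gamma(M)$, every further run gives a correct answer. In general one cannot tell when that point has been reached.

**Proposition 1.** Let $\gamma=2\sqrt q$. Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm that is not given $W$ always halts with a most probable configuration in time polynomial in the input length and $W_\gamma(1)$.

*Proof.* Take a system for which $y=0$ is not a solution; this can be checked directly. Build (5) with $t=3n$ and $R$ the least power of 3 that is at least $6n$. Rescale so that solutions have value 1 and non-solutions have value below $1/2$.

Join $r$ independent copies along a path, so that their values multiply. Add one hidden state that can be neither entered nor left, and let it contribute $1/2$ to the all-zero configuration and nothing to any other. Now $q=R^2+1$. Choose the least $r$ with $2^{r-1}>2\sqrt q$.

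If the system has no solution, the all-zero configuration has value at least $1/2$, and all others have value below $2^{-r}$. It is therefore $\gamma$-isolated, and the algorithm returns it within a fixed polynomial time. If the system has a solution, the all-zero configuration has value below 1 and is not optimal. Running the algorithm for that polynomial time thus decides solvability, which is NP-hard by Lemma 3. □

## 6. Solving related problems

### 6.1. *Decaying probabilities*

Suppose $f_A(y^M)>0$ and that, for known constants $c\ge1$ and $s>0$,

$$f_A(y^j)\le c\,(M/j)^s f_A(y^M)\quad\text{for all }j\ge M.$$

Then $W_{2\sqrt q}(M)\le M(2c\sqrt q)^{1/s}$, so the $M$ best configurations of any subset are found in time polynomial in the input length and $M$. On a path, the randomized cost is $Nq^{O(1)}M(\log NM)^{O(1)}$. This recovers the nearly linear dependence on $M$ that Nilsson obtained for complete configurations. It applies also when $s<1$, where the leading configurations may carry an exponentially small share of the mass.

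If instead $f_A$ is normalized and $f_A(y^M)\ge\theta$, then $W_\gamma(M)\le\gamma/\theta$. So Theorem 2 also gives a bound polynomial in $1/\theta$.

### 6.2. *Stable explanations*

Following the idea of Bilu and Linial (2012), call $y^1$ *$\lambda$-stable* if $f_A(y^1)>0$ and $y^1$ maximizes $f_A(y)\prod_{u\in A}l_u(y_u)$ for all likelihoods $l_u$ with values in $[1,\lambda]$. The least favourable choice gives weight 1 to $y^1_u$ and weight $\lambda$ to every other state. So the condition is equivalent to

$$f_A(y)\le\lambda^{-d(y,y^1)}f_A(y^1)\quad\text{for all }y,\tag{6}$$

where $d$ is the Hamming distance.

**Theorem 5.** Let $\lambda>1$ be given, and let each variable in $A$ have at most $s$ states.

(a) A $\lambda$-stable configuration can be found deterministically in $Nq^{O(1)}(ns)^{3r}$ operations, where $r=\lfloor\log(2\sqrt q)/\log\lambda\rfloor$. This is $N^{O(\log N)}$ for fixed $\lambda$, and polynomial when $\lambda\ge q^\epsilon$ for a fixed $\epsilon>0$.

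(b) Under rETH, there is no fixed $\lambda>1$ for which a randomized algorithm finds a $\lambda$-stable configuration in time $N^{o(\log N)}$. This holds on paths, with $s$ unrestricted.

*Proof.* (a) By (6), every configuration counted by $W_{2\sqrt q}(1)$ lies within distance $r$ of $y^1$. There are at most $(ns)^r$ such configurations. Apply Theorem 2 with $k=1$. The last statements follow because $n$, $s$ and $q$ are at most $N$.

(b) Take a system on $n$ bits with a unique solution, and put $p=\lceil\sqrt n\rceil$. Build (5) with $t=3n$ and $R$ the least power of 3 that is at least $3n\lambda^p$.

Divide the bits into at most $p$ consecutive blocks of at most $p$ bits each. Treat each block as one variable, composing the updates of $Z$ within it. Any two configurations now differ in at most $p$ variables, so (5) implies (6). Moreover $N\le p\,2^pR^4=2^{O(\sqrt n)}$. Time $N^{o(\log N)}$ would be $2^{o(n)}$, contrary to Lemma 3. □

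### 6.3. *Potentials of either sign*

A real tensor train of rank at most $q$ has entries $G_1(y_1)G_2(y_2)\cdots G_n(y_n)$. Here the $G_i(y_i)$ are matrices with at most $q$ rows and columns, the first being a row and the last a column. Chertkov *et al.* (2022) proposed a beam search for its extreme entries.

Such a tensor is the function $f_A$ for a path whose hidden variables are the matrix indices. Since Theorem 2 permits negative potentials, Theorems 3(a) and 4(a) hold for the $M$ entries of largest absolute value, with $W_\gamma$ defined from $|f_A|$. The networks (4) are themselves tensor trains. Under rETH, the threshold for this problem is therefore also the square root of the rank bound.
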